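# An Empirical Jeffreys Integral Determines the Minimax Regret of Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Jeffreys integral is the standard measure of the complexity of an exponential family, yet Grünwald and Harremoës showed that it can be infinite while the Shtarkov sum is finite. We show that the discrepancy disappears when the Fisher information is replaced by the sample covariance and the expectation is taken outside the square root. With this change, Rissanen's formula gives the minimax regret of every regular exponential family up to an additive constant. Both this constant and the sample size from which the formula holds depend only on the dimension. The formula extends to polyhedral parameter sets, and it determines the growth of the regret when Jeffreys' prior cannot be normalized. We also prove that in dimension $k$ the minimax regret is, to first order, at most $\lceil k/2\rceil$ times the minimax redundancy, and that this factor is sharp.

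## I. PRELIMINARIES

### A. Background of the problem

The minimax regret for coding $n$ observations from a statistical model is $\log S_n$, where $S_n$ is the Shtarkov sum [3]. For a $k$-dimensional exponential family restricted to a suitable compact set of interior parameters, Rissanen's formula [4] reads

$$\log S_n=\frac k2\log\frac n{2\pi}+\log J+o(1),\qquad J=\int(\det I_\beta)^{1/2}\,d\beta ,\tag{1}$$

where $I_\beta$ is the Fisher information. The minimax redundancy is smaller by $k/2+o(1)$ [5]. Formula (1) has been extended to the whole parameter space for multinomial families [6] and for a class of one-dimensional families [7].

Grünwald asked whether $S_n$ and $J$ are always finite together [2, Section 11.1]. Grünwald and Harremoës [1] settled this for left-truncated families in dimension one. There, finite regret is equivalent to finite redundancy and follows from $J<\infty$, but it does not imply $J<\infty$. In their counterexample the regret is $\frac12\log n+f(n)$ for an undetermined function $f(n)\to\infty$. Conditioning on initial data does not make $J$ finite in that example [8].

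Two questions remain. What should replace $J$ as a measure of complexity? And how far apart can regret and redundancy be when both are finite? Sections II and III answer these questions in every dimension, with bounds that are uniform over families. Section IV determines $f(n)$.

The closest two-sided finite-sample result known to us is Mourtada's expression for the regret of Gaussian location models in terms of intrinsic volumes [9]. Entropy bounds such as [10], [11] apply to more general models, but do not determine the code length to within an additive constant.

### B. Definitions and conventions

Let $Q$ be a Borel measure on $\mathbb R^k$ that is not concentrated on a hyperplane, and let $cs(Q)$ be its closed convex support. Put

$$Z(\beta)=\int e^{\beta\cdot x}\,dQ,\qquad \Gamma=\{\beta: Z(\beta)<\infty\},\qquad p_\beta(x)=\frac{dP_\beta}{dQ}(x)=\frac{e^{\beta\cdot x}}{Z(\beta)} .$$

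The full family $\{P_\beta:\beta\in\Gamma\}$ is *regular* if $\Gamma$ is nonempty and open. Every full exponential family on a finite alphabet reduces to a regular one through its sufficient statistic.

More generally, let $\Theta$ be a closed $k$-dimensional polyhedron, possibly unbounded. We call $\{P_\beta:\beta\in\Theta\cap\Gamma\}$ a *polyhedral family* if $\Theta\cap\Gamma$ is nonempty and relatively open in $\Theta$. Regular families are the case $\Theta=\mathbb R^k$. All left-truncated families of [1] are polyhedral.

With suprema taken over the family, the Shtarkov sum and the minimax redundancy are

$$S_n=\int\sup_\beta\prod_{i=1}^np_\beta(x_i)\,dQ^n,\qquad R_n=\inf_{P^*}\sup_\beta D(P_\beta^n\|P^*)\le\log S_n .$$

Let $H_n$ be the largest number of members whose pairwise squared Hellinger distances $1-\int\sqrt{p_\beta p_{\beta'}}\,dQ$ are at least $1/n$.

The Fisher information $I_\beta$ is the covariance matrix of $P_\beta$. Let $\hat I_n=\frac1n\sum_i(X_i-\bar X)(X_i-\bar X)^{T}$ be the covariance matrix of a sample of size $n$ from $P_\beta$. We define the *empirical Jeffreys integral* as

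$$J_n=\int_{\Theta\cap\Gamma}E_\beta\big[(\det\hat I_n)^{1/2}\big]\,d\beta .\tag{2}$$

The Cauchy–Binet formula gives $E_\beta\det\hat I_n=\prod_{i=1}^k(1-i/n)\det I_\beta$. Hence $J_n\le J$, and $J_n\to J$ by Fatou's lemma.

By a *face* we mean a face $F$ of $\Theta$ that meets $\Gamma$, including $\Theta$ itself. The distributions with $\beta\in F$ form a polyhedral family of dimension $\dim F$. Its sufficient statistic is the orthogonal projection of $x$ onto the directions of $F$. We write $J_n(F)$ for its integral (2). On a vertex, integration means evaluation and $J_n(F)=1$.

Logarithms are natural. Unless stated otherwise, the positive constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $k$ and on the number of facets of $\Theta$.

### C. Quoted results

We use five standard theorems. Their constants depend only on the dimension.

- **Mecke's formula** [15, Theorem 4.4]. Let $\Pi$ be a Poisson process with diffuse $\sigma$-finite intensity $\nu$, and let $\phi\ge0$. The expected sum of $\phi(h_1,\dots,h_j;\Pi)$ over ordered tuples of distinct points of $\Pi$ is $\int E\,\phi(h_1,\dots,h_j;\Pi\cup\{h_1,\dots,h_j\})\,d\nu^j$.
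- **The zone theorem** [16]. In an arrangement of $N$ hyperplanes in $\mathbb R^d$, the open cells that meet a given hyperplane have at most $CN^{d-1}$ vertices in total.
- **The upper bound theorem** [17]. A polytope in $\mathbb R^d$ with $N$ facets has at most $CN^{\lfloor d/2\rfloor}$ vertices.
- **The VC and $\varepsilon$-net theorems** [18], [19]. Take $N$ i.i.d. points in $\mathbb R^d$. The probability that the empirical measure of some halfspace errs by $\gamma$ or more is at most $CN^{d+1}e^{-cN\gamma^2}$. If $N\ge C\varepsilon^{-1}\log(2/\varepsilon)$, then with probability at least $3/4$ the sample meets every halfspace of probability at least $\varepsilon$.
- **The Marcinkiewicz–Zygmund inequality** (see [20]). Independent centered vectors in a Hilbert space satisfy $E\|\sum\xi_i\|\asymp E(\sum\|\xi_i\|^2)^{1/2}$, with absolute constants.

## II. HOW LARGE IS SHTARKOV?

**Theorem 1:** For each $k$ there are constants $C$ and $n_0$ with the following property. For every regular $k$-dimensional exponential family and every $n\ge n_0$, the quantities $S_n$ and $J_n$ are both finite or both infinite. If they are finite, then:

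1. The minimax regret satisfies
$$\Big|\log S_n-\frac k2\log\frac n{2\pi}-\log J_n\Big|\le C .$$
2. The Bayes mixture with prior density $E_\beta[(\det\hat I_n)^{1/2}]/J_n$ has regret at most $\log S_n+C$ on every sequence in $cs(Q)^n$.
3. $|\log S_n-\log H_n|\le C$.

The constants do not depend on the size of the alphabet, on moments, or on the behavior at the boundary. Item 3 makes uniform the asymptotic interpretation of model complexity as a count of distinguishable distributions [12].

Theorem 1 is a special case of the next result, in which each face contributes its own term.

**Theorem 2:** There is $n_0\lesssim1$ such that every polyhedral family satisfies

$$S_n\asymp\sum_F n^{\dim F/2}J_n(F)\qquad(n\ge n_0),\tag{3}$$

where both sides may be infinite. If they are finite, then $H_n\asymp S_n$. In that case the prior obtained by normalizing the measure integrated on the right of (3) has regret at most $\log S_n+C$ on $cs(Q)^n$.

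The conjecture of [2] therefore becomes true when $J$ is replaced by $J_n$.

**Corollary 3:** For a polyhedral family and any $n>k$, the following are equivalent:

1. $S_1<\infty$.
2. $R_1<\infty$.
3. $J_n(F)<\infty$ for every face $F$.

If they hold, then $S_n\lesssim(n/m)^kS_m$ for all $n\ge m\ge n_0$.

*Example 4 (A curved boundary):* Some assumption on the parameter set is needed, as a variant of an example in [1, Section IV] shows. Let $Q$ have density $e^{-\|x\|}(1+\|x\|)^{-6}$ on $\mathbb R^6$. Then $\Gamma$ is the closed unit ball. For $\beta\in\Gamma$, the average of $e^{\beta\cdot x-\|x\|}$ over the sphere of radius $r$ is $O(r^{-5/2})$. So $Z$, $1/Z$ and $I_\beta$ are bounded on $\Gamma$, and $J_n\le J<\infty$. However, $S_1\gtrsim\int(1+\|x\|)^{-6}dx=\infty$.

The main work is the lower bound in (3). On a first reading one may take $\Theta=\mathbb R^k$, so that there is only one face.

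### A. Random hyperplanes

We represent the whole family by one Poisson process, as in the Poisson functional representation [13], and regard its points as hyperplanes.

Put $d=k+1$, $y=(x,1)$ and $\tilde\Theta=\Theta\times\mathbb R$. The hyperplanes spanned by the facets of $\tilde\Theta$ are called *walls*. For $a=(\beta,t)\in\tilde\Theta$ put

$$f_a(x)=e^{a\cdot y},\qquad z(a)=\int f_a\,dQ=e^tZ(\beta),\qquad \Omega=\{a\in\tilde\Theta:z(a)<\infty\}.$$

On $\Omega$ we have $f_a=z(a)p_\beta$. The function $z$ is convex and lower semicontinuous, and $\Omega$ is relatively open. So $z$ is continuous along segments, as a map into $(0,\infty]$.

Identify a pair $(x,s)$ with the hyperplane $\{a:a\cdot y=s\}$, and say that it *cuts off* $a$ if $a\cdot y>s$. Give the pairs the measure $d\nu=e^s\,ds\,dQ$. The pairs that cut off $a$ form a halfspace in $(x,s)$-space, of measure $z(a)$. The hyperplanes that meet a segment $[a,b]\subseteq\Omega$ have measure

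$$\rho(a,b)=\int|f_a-f_b|\,dQ .$$

Those that meet a set $A$, or cut off a point of it, have measure at most

$$\sigma(A)=\int\sup_{a\in A}f_a\,dQ .$$

By convexity, $\sigma$ of a polytope is at most the sum of $z$ over its vertices.

For $A\subseteq\Omega$, let $V(A)$ be $1/d!$ times the $\nu^d$-measure of the $d$-tuples of hyperplanes that have independent normals and meet in a point of $A$. Then $V(A)\le\sigma(A)^d$. Substituting $s_i=a\cdot y_i$ and using $(\beta,z)$ as coordinates gives

$$dV=g(\beta)\,d\beta\;\frac{z^{d-1}dz}{d!},\qquad g(\beta)=E_\beta|\det(Y_1,\dots,Y_d)|,\tag{4}$$

where the $Y_i=(X_i,1)$ are independent. Put $dW=e^{-z}dV$.

The traces of the hyperplanes on $\mathrm{aff}(F)\times\mathbb R$ are the hyperplanes of the family on the face $F$. They define $V_F$, $W_F$ and $g_F$ in the same way, with $\dim F+1$ in place of $d$. Put

$$G_F=\int_{F\cap\Gamma}g_F\,d\beta,\qquad G=\sum_FG_F .$$

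We have $\sigma(\{z\le1\})=S_1$, and $V_F\{z\le1\}\asymp G_F$ by (4). Therefore

$$S_1<\infty\ \Longrightarrow\ G<\infty.\tag{5}$$

Let $\Pi$ be a Poisson process with intensity $\nu$. Let $K$ be the convex set of points of $\tilde\Theta$ that no member of $\Pi$ cuts off, so that $\Pr(a\in K)=e^{-z(a)}$. Two properties hold almost surely.

- No point lies on $d+1$ members of $\Pi$, since this would force a linear relation between their values of $s$.
- Each point of $\Omega$ is cut off by only finitely many members, since $\Omega$ is a countable union of polytopes.

Call $v\in K\cap\Omega$ a *corner* if the normals of the walls and of the members of $\Pi$ through $v$ span $\mathbb R^d$. If $F$ is the smallest face with $v\in F\times\mathbb R$, then $v$ is the intersection of $\mathrm{aff}(F)\times\mathbb R$ with $\dim F+1$ members of $\Pi$. So Mecke's formula gives, for $\phi\ge0$,

$$E\sum_{\text{corners }v}\phi(v)\le\sum_F\int\phi\,dW_F .\tag{6}$$

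### B. The upper bound

**Lemma 5:** For every $x_0\in cs(Q)$,

$$\sup_\beta p_\beta(x_0)\le e\sum_F\int_{F\cap\Gamma}p_\beta(x_0)\,g_F(\beta)\,d\beta .$$

In particular, $S_1\le eG$.

*Proof:* Put $y_0=(x_0,1)$, and fix $a_0=(\beta_0,t_0)$ with $z(a_0)=1$. We claim that, almost surely on the event $a_0\in K$, some corner $v$ satisfies $v\cdot y_0\ge a_0\cdot y_0$.

For each list of fewer than $d$ independent vectors, choose measurably a unit vector $u$ orthogonal to the list such that

$$u\cdot y_0\ge0,\qquad Q(u\cdot y>0)>0 .$$

Any unit normal works after a choice of sign. Indeed, if $u\cdot y_0>0$, the second condition holds because $x_0\in cs(Q)$. If $u\cdot y_0=0$, it holds for one of the signs because $Q$ is not concentrated on a hyperplane.

Consider a fixed ray in such a direction, starting in $\Omega$. Its part in $\tilde\Theta$ is either a segment in $\Omega$ that ends on a wall, or contains points of $\Omega$ with arbitrarily large $z$. In the second case it almost surely contains a point of $\Omega\setminus K$. Adding hyperplanes only shrinks $K$. So by Mecke's formula the same holds simultaneously for all such rays that are determined, through a fixed measurable rule, by finite lists of walls and members of $\Pi$.

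Now walk from $a_0$, starting with the empty list. Move in the direction $u$ until the walk is about to leave $K$. By the preceding paragraph this happens at a point of $\Omega$, on a wall or a member of $\Pi$ whose normal is not orthogonal to $u$. Append that normal to the list and continue. The walk stays on all listed hyperplanes and never decreases $a\cdot y_0$. After $d$ steps it is at a corner, which proves the claim.

Thus $f_{a_0}(x_0)\mathbf 1\{a_0\in K\}\le\sum_vf_v(x_0)$. Taking expectations and using (6) and (4),

$$e^{-1}p_{\beta_0}(x_0)\le\sum_F\int z\,p_\beta(x_0)\,dW_F=\sum_F\int p_\beta(x_0)\,g_F(\beta)\,d\beta .\qquad\blacksquare$$

### C. The lower bound

We must show that a large value of $G$ forces many distinguishable distributions. We will not bound the $V$-measure of every small $\rho$-ball. Instead we show that the centers of balls with large measure carry only a small part of $W$. The first step is that little of the volume of a simplex lies near its boundary.

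**Lemma 6:** Let $\Delta\subseteq\Omega$ be a closed $d$-dimensional polyhedron with at most $d+1$ facets, and let $0<\delta\le1$. Let $\Delta_\delta$ be the set of interior points $a$ of $\Delta$ such that $\rho(a,b)<\delta$ for some $b\in\Omega\setminus\Delta$. Then

$$V(\Delta_\delta)\lesssim\delta\,(1+\sigma(\Delta))^{d-1}.$$

*Proof:* Assume $\sigma(\Delta)<\infty$. Take a Poisson process with intensity $\nu/\delta$, restricted to the hyperplanes that meet $\Delta$. Its size $N$ is Poisson with mean at most $\sigma(\Delta)/\delta$. Let $N'$ count the vertices of the arrangement that lie in the closure of an open cell meeting $\partial\Delta$. The zone theorem, applied to the hyperplane of each facet of $\Delta$, gives $N'\lesssim N^{d-1}$.

Suppose that $d$ given hyperplanes meet in a single point $a\in\Delta_\delta$, and take $b$ as in the definition of $\Delta_\delta$. With probability at least $e^{-1}$, no other hyperplane meets $[a,b]$. In that case we can move $b$ slightly, keeping it outside $\Delta$, so that $(a,b]$ lies in one open cell. This cell meets $\partial\Delta$, so $a$ is counted by $N'$. Almost surely each vertex lies on exactly $d$ hyperplanes, so Mecke's formula gives

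$$e^{-1}\delta^{-d}V(\Delta_\delta)\le EN'\lesssim(1+\sigma(\Delta)/\delta)^{d-1}.\qquad\blacksquare$$

**Lemma 7:** There is a constant $\eta\in(0,1]$, depending only on $k$ and the number of facets, with the following property. Every polyhedral family with $S_1<\infty$ has at least $cG$ members at pairwise $L^1$-distance at least $\eta$.

*Proof:* By (5), $G<\infty$. Pass to a face with the largest $G_F$; by sufficiency this preserves distances. If that face is a vertex, there is nothing to prove. So we may assume $G\lesssim G_\Theta$.

We also have $\Omega=\tilde\Theta$. Otherwise $Z(\beta)\to\infty$ along a convergent sequence of parameters. Then $p_\beta\to0$ pointwise under the integrable envelope $\sup_\beta p_\beta$, which is impossible for probability densities.

*Step 1: Almost surely, $K$ is a polyhedron on which $z$ is bounded.* The set $E_r=\{(x,s):e^s\le r\sup_\beta p_\beta(x)\}$ has measure $rS_1$. It contains every hyperplane that cuts off a point with $z\le r$. Each point with $z=r$ is cut off by a fraction $1/S_1$ of $E_r$. By the VC theorem, with probability tending to one as $r\to\infty$, the finite set $\Pi\cap E_r$ cuts off all these points. It then cuts off all points with $z\ge r$, and the other members of $\Pi$ are redundant. This proves the assertion.

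Since $z$ is bounded on $K$, every recession direction $u$ of $K$ satisfies

$$u\cdot y\le0\quad\text{for $Q$-almost all }x.\tag{7}$$

In particular, $K$ contains no line. It has dimension $d$, and its vertices are corners.

*Step 2: A covering of $K$.* Triangulating a random polyhedron is a standard device in geometric sampling [14]. Here we choose the apexes so as to control $\sigma$.

For each bounded face $A$ of $K$, let $a(A)$ be a vertex of $A$ at which $z$ is smallest. For each unbounded face, let $a(A)$ be a nonzero recession direction of $A$. A *flag* is a chain of faces $A_0\subset\dots\subset A_d=K$ with $\dim A_i=i$. If its bounded faces are $A_0,\dots,A_j$, associate with it the set

$$\Delta=\mathrm{conv}\{a(A_0),\dots,a(A_j)\}+\mathrm{cone}\{a(A_{j+1}),\dots,a(A_d)\}.$$

These sets cover $K$. To see this, start at a point of a face $A$. Move away from $a(A)$ if $A$ is bounded, and in the direction $-a(A)$ otherwise, until a facet of $A$ is reached. Then apply induction on the dimension.

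Each $\Delta$ has $d+1$ generators, so it is either Lebesgue-null or has at most $d+1$ facets. Write $A_0=\{v\}$. The choice of apexes gives $z(a(A_i))\le z(v)$ for $i\le j$. Together with (7), this yields

$$\sigma(\Delta)\le(d+1)\,z(v).\tag{8}$$

Each vertex lies on boundedly many facets of $K$, and hence belongs to boundedly many flags.

*Step 3: Few points are crowded.* Let $B(a)$ be the open $\rho$-ball of radius $\delta\le1$ around $a$, and put

$$\mathcal C=\{a:V(B(a))>1/\delta\}.$$

If $V(\Delta)\le1/\delta$, every interior point of $\Delta$ that lies in $\mathcal C$ belongs to $\Delta_\delta$, and Lemma 6 applies. If $V(\Delta)>1/\delta$, then $V(\Delta)\le\delta V(\Delta)^2\le\delta\sigma(\Delta)^{2d}$. In both cases

$$V(\mathcal C\cap\Delta)\lesssim\delta(1+\sigma(\Delta))^{2d}.$$

The set $\mathcal C$ is not random. Summing over flags and using (8), (6) and (4), we obtain

$$W(\mathcal C)=E\,V(\mathcal C\cap K)\lesssim\delta\,E\sum_v(1+z(v))^{2d}\lesssim\delta G\lesssim\delta G_\Theta .$$

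Fix a constant $\delta$ so small that $W(\mathcal C)\le G_\Theta/(4d)$. By (4), $W(\Omega)=G_\Theta/d$ and $\int z\,dW=G_\Theta$. So by Markov's inequality the set $U=\{z\le4d\}\setminus\mathcal C$ satisfies

$$V(U)\ge W(U)\ge G_\Theta/(2d).$$

*Step 4: Counting.* Put $\eta=\delta/(16d)$ and take a maximal $\eta$-separated subset of the family. We may assume that its size $N$ is finite. Classify each point of $U$ by a member of this subset within distance $\eta$ of $p_\beta$, and by an interval of length $\delta/4$ containing $z$. There are at most $N(16d/\delta+1)$ classes.

Two points of one class have $\rho$-distance at most $\delta/4+4d\cdot2\eta<\delta$. Since they lie outside $\mathcal C$, each class has $V$-measure at most $1/\delta$. Hence $N\gtrsim G_\Theta\gtrsim G$. $\blacksquare$

### D. Dependence on the sample size

The laws of $T=X_1+\dots+X_n$ form the polyhedral family based on the convolution power $Q^{*n}$. It has the same $\Theta$ and $\Gamma$, and its Shtarkov sum for one observation is $S_n$. We write $g_F^{(n)}$ and $G^{(n)}$ for the quantities $g_F$ and $G$ of this family.

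**Lemma 8:** For $m\le n$ we have $G^{(m)}\lesssim G^{(n)}\lesssim(n/m)^kG^{(m)}$. For $n>k$ and interior $\beta$,

$$g^{(n)}(\beta)\asymp n^{k/2}E_\beta(\det\hat I_n)^{1/2},$$

and the corresponding statement holds on each face.

*Proof:* It suffices to treat one face, say $\Theta$, and one interior $\beta$. All the determinants involved are translation invariant, so we assume $E_\beta X=0$. Let

$$b_n=E|\det(T_1,\dots,T_k)|,$$

where the $T_i$ are independent copies of $T$. In the determinant that defines $g^{(n)}$, Jensen's inequality for the last column gives $g^{(n)}\ge b_n$. Expansion along the last row gives $g^{(n)}\le d\,b_n$.

For any linear form $\ell$, the sequence $E|\ell(X_1+\dots+X_n)|$ is nondecreasing and subadditive. Applying this to one column at a time gives

$$b_m\le b_n\le\lceil n/m\rceil^kb_m ,$$

which proves the first assertion.

Let $X^1,\dots,X^k$ be independent samples of size $n$. The Marcinkiewicz–Zygmund inequality, applied to each sample in turn conditionally on the others, gives

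$$b_n\asymp q_n:=E\Big(\sum_{i_1,\dots,i_k\le n}\det(X^1_{i_1},\dots,X^k_{i_k})^2\Big)^{1/2}.$$

It remains to compare $q_n$ with $\hat g_n=n^{k/2}E(\det\hat I_n)^{1/2}$.

Since $n\hat I_n\preceq\sum X_iX_i^T$, the Cauchy–Binet formula gives $\hat g_n\le E(\sum_{|I|=k}\det(X_I)^2)^{1/2}$. Color the indices independently and uniformly with $k$ colors. Each $I$ receives all colors with probability $k!/k^k$. By Jensen's inequality for the Euclidean norm, keeping only such $I$ reduces the expectation by at most this factor. For a fixed coloring the reduced expectation is at most $q_n$. Thus $\hat g_n\lesssim q_n$.

Conversely,

$$n^d\det\hat I_n=\det\sum_iY_iY_i^T=\sum_{|I|=d}\det(Y_I)^2 .$$

Take $d$ disjoint blocks of $m=\lfloor n/d\rfloor$ indices, and keep only the sets $I$ with one index in each block. By Jensen's inequality, replacing each $Y_i$ in the last block by its mean $(0,1)$ does not increase the expected square root. This gives $\sqrt n\,\hat g_n\ge\sqrt m\,q_m$, so $\hat g_n\gtrsim b_m\gtrsim b_n$. $\blacksquare$

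We also need the minimum distance argument of Yatracos [21]. Take any collection of members of an exponential family at pairwise $L^1$-distance at least $\eta$. Any two of them differ by at least $\eta/2$ on the set $\{p_\beta>p_{\beta'}\}$, which is a halfspace. So the true member is identified whenever the empirical measure errs by less than $\eta/4$ on all halfspaces. By the VC theorem, $L$ observations identify it with error probability at most

$$\varepsilon_L=Ce^{-cL},\tag{9}$$

whatever the size of the collection.

*Proof of Theorems 1 and 2:* By Lemma 8, the right side of (3) is comparable to $G^{(n)}$ for $n>k$. Lemma 5 and (5), applied to $Q^{*n}$, show that $S_n\le eG^{(n)}$ and that these two quantities are finite together. By Lemma 8, their finiteness does not depend on $n$. Assume that they are finite.

Fix a constant $L$ with $\varepsilon_L\le1/2$. For $n\ge L$ put $m=\lfloor n/L\rfloor$. Lemma 7, applied to $Q^{*m}$, gives $N\gtrsim G^{(m)}\gtrsim G^{(n)}$ parameters $\beta_i$ whose laws for a sum of $m$ observations are $\eta$-separated. Applying (9) to $L$ such sums gives disjoint sets $D_i$ with $P^n_{\beta_i}(D_i)\ge1/2$. Therefore

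$$S_n\ge\sum_iP^n_{\beta_i}(D_i)\ge N/2\gtrsim G^{(n)} .$$

This proves (3). The assertion about the Bayes mixture now follows from the pointwise statements in Lemmas 5 and 8.

If two members have squared Hellinger distance $h^2\ge1/n$, their $n$-fold products have $L^1$-distance at least $2(1-e^{-1})\ge\eta$. By sufficiency, so do the laws of their sums. The preceding argument then gives $H_n\le2S_{Ln}\lesssim G^{(n)}$.

In the other direction, $m$-fold products have $L^1$-distance at most $h\sqrt{8m}$. For $n\ge8/\eta^2$, Lemma 7 with $m=\lfloor\eta^2n/8\rfloor$ therefore gives $H_n\gtrsim G^{(m)}\gtrsim G^{(n)}$. $\blacksquare$

This proof also gives Corollary 3, except for the implication from $R_1<\infty$ to $S_1<\infty$. That implication is contained in the next theorem.

## III. HOW FAR IS REGRET FROM REDUNDANCY?

Theorems 1 and 16 of [1] state that regret and redundancy are finite together, in dimension one and for bounded support respectively. The next theorem is a quantitative form of this equivalence.

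**Theorem 9:** Every polyhedral family satisfies the following for all $n\ge1$.

1. $R_n\le\log S_n\le\lceil k/2\rceil R_n+C\log(2+R_n)$.
2. If $S_n<\infty$, then
$$\log S_n-R_n\le k\log\log(3+\log S_n)+Ce^{-cn}\log S_n+C .$$

For every $k$, the factor $\lceil k/2\rceil$ is best possible, even among regular families on finite alphabets.

*Proof:* For part 1 it suffices to treat $n=1$, by passing to $Q^{*n}$. Assume $R_1<\infty$. By Lemma 5 it suffices to bound each $G_F$. Passing to a face increases neither the dimension nor the redundancy, so we need only bound $G_\Theta$.

Put $\tau=R_1+3$, and choose $P^*$ with $D(P_\beta\|P^*)\le\tau-2$ for all $\beta$. After discarding its singular part and normalizing, we may assume that $P^*$ has a $Q$-density $q$. The negative part of $\log(p_\beta/q)$ has $P_\beta$-expectation at most $1$, so the positive part has expectation at most $\tau-1$. By Markov's inequality,

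$$P_\beta(p_\beta\le e^\tau q)\ge1/\tau .$$

The set of hyperplanes $\mathcal E=\{(x,s):e^s\le e^\tau q(x)\}$ has measure $e^\tau$. If $a\in\Omega$ and $z(a)\ge1$, the part of $\mathcal E$ that cuts off $a$ has measure

$$\int\min(f_a,e^\tau q)\,dQ\ge1/\tau .$$

Draw $M=\lceil C\tau^2e^\tau\rceil$ independent hyperplanes from $\nu$ normalized on $\mathcal E$. Let $K'$ be the set of points of $\tilde\Theta$ that none of them cuts off. By the $\varepsilon$-net theorem, with probability at least $3/4$ the set $K'$ has no point with $1\le z<\infty$. Since $K'$ is convex and contains points with small $z$, on this event $K'\subseteq\{z<1\}$.

On the same event, intersect $K'$ with a cube $[-j,j]^d$. By the upper bound theorem, the resulting polytope has $\lesssim M^{\lfloor d/2\rfloor}$ vertices. Almost surely each vertex lies on boundedly many facets, so the barycentric subdivision has $\lesssim M^{\lfloor d/2\rfloor}$ simplices. Each simplex has $\sigma\le d+1$, and hence bounded $V$-measure. Letting $j\to\infty$ gives $V(K')\lesssim M^{\lfloor d/2\rfloor}$.

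Now put $z_0=e^\tau/(4M)\gtrsim\tau^{-2}$. A fixed point with $z\le z_0$ is cut off with probability at most $1/4$. So with probability at least $1/2$ it lies in $K'$ and the above event occurs. Integrating over such points and using (4),

$$\tau^{-2d}G_\Theta\lesssim V\{z\le z_0\}\lesssim M^{\lfloor d/2\rfloor}.$$

Since $\lfloor d/2\rfloor=\lceil k/2\rceil$, part 1 follows.

For part 2, take $1\le L\le n$ and $m=\lfloor n/L\rfloor$. Lemmas 5, 7 and 8 give $N\gtrsim G^{(m)}\gtrsim L^{-k}S_n$ parameters that can be identified from $n$ observations with error probability at most $\varepsilon_L$. The redundancy is at least the mutual information under the uniform prior on these parameters. Fano's inequality gives

$$R_n\ge(1-\varepsilon_L)^+\log N-\log2\ge(1-\varepsilon_L)\log S_n-k\log L-C .$$

Take $L=\min\{n,\lceil c^{-1}\log(3+\log S_n)\rceil\}$, with $c$ from (9). Sharpness is shown in Example 10. $\blacksquare$

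For a fixed family with finite regret, Corollary 3 gives $\log S_n\le k\log n+O(1)$. So the logarithm of (3) also gives the minimax redundancy, with an error of at most $k\log\log\log n+O(1)$.

*Example 10 (Skew lines):* For $k\le2$ the factor is $1$ and cannot be lowered. Let $r=\lceil k/2\rceil\ge2$, and let $\mathbf e_1,\dots,\mathbf e_r$ be the unit vectors of $\mathbb R^r$. Put mass $e^{-j^2}$ at each point

$$x_{ij}=(\mathbf e_i,\,j\mathbf e_i),\qquad 1\le i\le r,\quad 1\le j\le M .$$

These points lie on $r$ lines and span an affine space of dimension $2r-1$. For each $(j_1,\dots,j_r)$, add an atom at the barycenter of $x_{1j_1},\dots,x_{rj_r}$. Its mass is $\varepsilon\le1$ times the geometric mean of their masses.

The members of the family give $x_{ij}$ the unnormalized weight $w_{ij}=w_ie^{-(j-m_i)^2}$, with arbitrary $w_i>0$ and $m_i\in\mathbb R$. A barycenter then has weight $\varepsilon\prod_iw_{ij_i}^{1/r}$.

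Choosing $w_i=1$ and $m_i=j_i$ gives the corresponding barycenter probability $\gtrsim\varepsilon$. Hence $S_1\gtrsim\varepsilon M^r$.

On the other hand, $\sum_jw_{ij}^{1/r}\lesssim\max_jw_{ij}^{1/r}$, so the barycenters always have total probability $\lesssim\varepsilon$. Code with the equal mixture of the uniform distributions on the $x_{ij}$ and on the barycenters. This gives $R_1\le\log(2rM)+C\varepsilon\log M$. With $\varepsilon=1/\log M$ we obtain

$$R_1\le\log M+C,\qquad\log S_1\ge r\log M-\log\log M-C .$$

This proves sharpness for odd $k$. For even $k$, append an independent Bernoulli coordinate.

The term $e^{-cn}\log S_n$ in part 2 cannot be omitted either. Take $r=2$ and $\varepsilon=0$, and fix $n\ge2$. Sequences that use one point of each line show that $\log S_n\ge2\log M-O_n(1)$. Now code a sample by giving the line of each observation, the mode of $P_\beta$ on each line that occurs, and the offset of each observation from that mode. The offsets have bounded expected code length. With probability at least $2^{1-n}$ only one line occurs. Hence $R_n\le(2-2^{1-n})\log M+O_n(1)$.

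## IV. WHAT IF JEFFREYS IS INFINITE?

By Theorem 2, the function $f(n)$ of [1, Section V] equals $\log J_n+O(1)$. For families such as the counterexample of [1], it can be read off from the masses of dyadic intervals. In this section the constants may depend on $Q$.

**Theorem 11:** Let $Q$ be a probability measure on $[0,\infty)$ with an atom at $0$, and let $\Theta=(-\infty,-1]$. Put $\pi_j=Q((2^{-j-1},2^{-j}])$ and assume $\pi_0>0$. Then for $n\ge n_0$,

$$S_n\asymp\sum_{j\ge0}\min\big(n\pi_j,\sqrt{n\pi_j}\big).$$

*Proof:* Put $\psi(u)=\min(u,\sqrt u)$. Theorem 2 and the proof of Lemma 8 give

$$S_n\asymp1+\int_1^\infty E_{-t}|T-E_{-t}T|\,dt .$$

On this range, $Q(\{0\})\le Z(-t)\le1$.

For the upper bound, split $T$ according to the dyadic intervals, with $j\in\mathbb Z$. Interval $j$ has $P_{-t}$-probability $p\lesssim\pi_j\exp(-t2^{-j-1})$. Estimating by first and by second moments, its contribution to the integrand is at most

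$$2^{-j}\min(2np,\sqrt{np})\lesssim2^{-j}\exp(-t2^{-j-2})\,\psi(n\pi_j).$$

Integration over $t\ge1$ gives $\lesssim\exp(-2^{-j-2})\psi(n\pi_j)$. The terms with $j<0$ add up to $O(\sqrt n)$, which is absorbed by the term $j=0$.

For the lower bound, let $j\ge0$ and $2^j\le t<2^{j+1}$. Take an independent copy $(X_i')$ of the sample. Let $B$ count the indices with $X_i$ in interval $j$ and $X_i'=0$. Then $B$ is binomial with mean $\gtrsim n\pi_j$. Symmetrization, the Marcinkiewicz–Zygmund inequality and Hölder's inequality give

$$E|T-ET|\gtrsim E\Big(\sum_i(X_i-X_i')^2\Big)^{1/2}\gtrsim2^{-j}E\sqrt B\ge2^{-j}\frac{(EB)^{3/2}}{(EB^2)^{1/2}}\gtrsim2^{-j}\psi(n\pi_j).$$

Now integrate over $t$ and sum over $j$. $\blacksquare$

*Example 12 (The exponentiated Cauchy distribution):* The counterexample of [1, Section III-C] mixes an atom at $0$ with the law of $e^Y$, where $Y$ is Cauchy. It has $\pi_j\asymp(1+j)^{-2}$. The minimax regret of its right-truncated family is therefore

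$$\tfrac12\log n+\log\log n+O(1).$$

Table I lists the other power laws. Every coefficient of $\log n$ in $[\frac12,1)$ occurs for some one-parameter family.

**TABLE I.** Regret in Theorem 11 when $\pi_j\asymp(1+j)^{-\alpha}$

| Exponent | Jeffreys integral | Minimax regret, up to $O(1)$ |
|---|---|---|
| $\alpha>2$ | finite | $\frac12\log n$ |
| $\alpha=2$ | infinite | $\frac12\log n+\log\log n$ |
| $1<\alpha<2$ | infinite | $\frac1\alpha\log n$ |

## V. DISCUSSION

An outcome of probability $p$ enters the square root of the Fisher information with weight $\sqrt p$, even when a sample of size $n$ is unlikely to contain it. In $J_n$ its weight is $\min(\sqrt p,\,p\sqrt n)$. Theorem 1 shows that this one correction accounts for the whole difference between Shtarkov and Jeffreys in regular families, up to a factor that depends only on the dimension.

Several questions remain open. We have not optimized $C$ and $n_0$, and the values given by the proof grow quickly with $k$. We do not know whether Theorem 1 holds for all $n>k$, or whether the iterated logarithm in part 2 of Theorem 9 can be removed. Finally, Example 4 shows that a parameter set with a curved boundary needs further terms in (3). In the Gaussian location case these are the intrinsic volumes of [9].
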